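# The Mutation Length Required by the Quartet Tree Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartet tree heuristic of Cilibrasi and Vitányi clusters $n$ objects by hill climbing. Each trial applies a sequence of leaf interchanges, subtree interchanges, and subtree transfers to the best tree found so far. We ask how long these sequences must be if every nonoptimal tree is to be improvable. The answer is $n-\Theta(n/\log n)$, both for arbitrary quartet costs and for costs derived from Euclidean distances. The diameter of the search space and the distance between almost all pairs of trees have the same form, in contrast to the known diameter $n-\Theta(\sqrt n)$ for transfers alone. We also determine the transition: if at most $a$ of the mutations may be interchanges, then the greatest distance is $n-\Theta(\sqrt n+a\log(2n/a)/\log n)$. Finally, we reduce the known bound of $5n-16$ for leaf-to-leaf and subtree-to-leaf swaps to $n-3$, which is asymptotically optimal.

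*Index Terms*—hierarchical clustering, quartet tree, hill climbing, local optimum, tree rearrangement, diameter.

## I. Introduction

A hill climber moves only to solutions that are better than the one it has. If all better solutions lie beyond its longest step, then it stays where it is forever. Longer steps remove this danger, but they are more expensive and rarely succeed. So for a given problem and a given set of moves one would like to know the step length at which the last false optimum disappears.

### A. Hill Climbing and the Quartet Method

In the Minimum Quartet Tree Cost (MQTC) problem [8], each of the three ways to split four objects into two pairs has a cost. The task is to find a ternary tree, with the $n$ objects as leaves, that minimizes the total cost of the splits it embeds. In applications the costs come from a distance matrix.

The heuristic of [8] generates candidate trees by composing simple mutations. Its first version draws the number of mutations from a fat-tailed distribution. Its improved version uses trials of length $n$. This choice rests on the belief that about $n$ mutations connect any two trees. The bound proved in [8] is $5n-16$, using only swaps in which a leaf takes part, and it is suggested there that the other mutations may shorten the sequences considerably.

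### B. Related Work

A subtree transfer is the subtree prune and regraft (SPR) move of phylogenetics. Allen and Steel [1] showed that $n-3$ transfers always suffice, which already justifies a trial length of $n$. Ding, Grünewald, and Humphries [11] proved that the SPR diameter is $n-\Theta(\sqrt n)$. Atkins and McDiarmid [2] obtained the same form for the radius, and $n-\Theta(n^{2/3})$ for the expected distance. An interchange can be simulated by two transfers, so these results place the diameter for the full mutation set between $n/2-O(\sqrt n)$ and $n-\Omega(\sqrt n)$. We know of no better bounds. Other heuristics for the MQTC problem are given in [9].

For the traveling salesman problem, neighborhoods without false optima must have factorial size [14], and there are instances whose second-best tours are far from the optimum [13]. Section VI is in this tradition.

Two further ideas are borrowed. The Erdős–Pósa theory [12] supplies many disjoint cycles in a cubic graph, and we apply it to the display graph [7] of two trees. Counting alternating cycles is a standard tool in genome rearrangement. Bafna and Pevzner [3] used it to show that sorting a random permutation takes $n-O(n/\log n)$ reversals.

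### C. Present Work

Section II defines the *escape length* $K(n)$, the least number of mutations that always suffices to improve a nonoptimal tree. It also defines its restriction $K_{\rm euc}(n)$ to Euclidean data, and the diameter $D(n)$. Logarithms are binary. Our main result, Theorem VI.2, is

$$
n-\left\lceil\frac{12n}{\log n}\right\rceil\le K_{\rm euc}(n)\le K(n)\le D(n)\le n-1-\left\lfloor\frac{n-2}{2\log n+6}\right\rfloor .
$$

Section III replaces $5n-16$ by $n-3$. Section IV shows that every member of a family of disjoint cycles in the display graph saves one mutation. Section V proves the matching lower bound on distances, for every budget of interchanges. Section VI constructs distance matrices that force the hill climber to cover such a distance in a single trial.

## II. The Mutation Distance

Let $N$ be a set of $n\ge4$ objects. Let $\mathcal T$ be the class of unrooted trees whose leaves are labeled bijectively by $N$ and whose $n-2$ internal nodes are unlabeled and have degree 3. The *shape* of a tree is the tree without its labels.

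The quartet topology $uv|wx$ is *embedded* in $T$ if the path from $u$ to $v$ is disjoint from the path from $w$ to $x$. A cost function assigns a real number $C(uv|wx)$ to every topology, and $C_T$ is the total cost of the topologies embedded in $T$. The score $S(T)$ of [8] is a decreasing affine function of $C_T$, so we work with $C_T$. A distance matrix $d$ gives the costs

$$
C(uv|wx)=d(u,v)+d(w,x). \tag{II.1}
$$

**Definition II.1.** A *simple mutation* is one of the following.

1. An *interchange* takes a path $u-x-\cdots-y-w$ with at least three edges, and replaces the edges $ux,wy$ by $uy,wx$. It is *elementary* if at least one of $u,w$ is a leaf, and a *leaf interchange* if both are.
2. A *transfer* deletes an edge $ux$ with $x$ internal and suppresses $x$. It then subdivides an edge of the component not containing $u$, and joins $u$ to the new node.

These are the mutations of [8], and the elementary interchanges are those used there for the bound $5n-16$. Every mutation can be undone by one of the same kind.

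**Definition II.2.** The *mutation distance* $\mu(T,T')$ is the least number of simple mutations that transform $T$ into $T'$. Its maximum is the *diameter* $D(n)$. If at most $a$ of the mutations may be interchanges, then the least number is denoted by $\mu_a(T,T')$.

Thus $\mu_0$ is the SPR distance. An interchange is achieved by transferring $u$ to the edge $yw$, and then $w$ to the edge that $u$ has left. Hence

$$
\mu_0-a\le\mu_a\le\mu_0. \tag{II.2}
$$

Since $\mu\le\mu_0<n$, we have $\mu_n=\mu$.

**Definition II.3.** The *escape length* $K(n)$ is the least $k$ such that, for every cost function and every nonoptimal $T\in\mathcal T$, there is a $T'$ with $C_{T'}<C_T$ and $\mu(T,T')\le k$. We define $K_{\rm euc}(n)$ in the same way, allowing only costs (II.1) where $d$ is the distance matrix of $n$ points in a Euclidean space.

Clearly $K_{\rm euc}(n)\le K(n)\le D(n)$. We use the following published results.

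**Lemma II.4.**

(i) [2, Theorems 1.10, 1.11] *Uniformly in $T$, we have $\max_{T'}\mu_0(T,T')=n-\Theta(\sqrt n)$. For independent uniformly random trees, $\mathbf E\,\mu_0(T,T')=n-\Theta(n^{2/3})$.*

(ii) [6], [2, Lemma 2.2] *If $p$ pairs of leaves are joined by pairwise node-disjoint paths in $T$, and also in $T'$, then $\mu_0(T,T')\le n-1-p$.*

(iii) [2, Lemma 2.4] *For every integer $L\ge1$, the leaves of a tree in $\mathcal T$ can be covered by node-disjoint subtrees that each contain fewer than $2L$ of them, and of which at most one contains fewer than $L$.*

(iv) [10, Lemma 2.3.1] *For $k\ge2$, every cubic multigraph with at least $4k(\log k+\log\log k+4)$ nodes has $k$ node-disjoint cycles.*

Item (ii) is a special case of the rooted agreement forest theorem. There is only one tree on a set of at most three leaves. So, with any leaf as root, the $p$ pairs and the remaining single leaves form a rooted agreement forest with $n-p$ blocks.

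## III. Sufficiency of $n-3$ Elementary Interchanges

**Theorem III.1.** *Every tree in $\mathcal T$ can be transformed into every other one by at most $n-3$ elementary interchanges.*

We mutate both trees until they coincide, in such a way that each interchange puts one leaf in its final place. The obstacle is that a leaf cannot be exchanged with a subtree that contains it. A connectivity invariant ensures that we never need to do so.

### A. Algorithm

Root both trees $T,T'$ at the same leaf $\rho$. We maintain a *crown*, a connected top part containing $\rho$ in which the two trees are identical. Below the crown there are $q$ *open positions*. At position $i$ the tree $T$ has a rooted subtree $A_i$, and $T'$ has a rooted subtree $A_i'$.

Let $Y$ be the set of leaves outside the crown. Define a directed multigraph $\Gamma$ on the open positions, with one arc for each $x\in Y$. This arc goes from $i$ to $j$ if $x\in A_i$ and $x\in A_j'$. Loops are allowed.

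**Step 1:** Start with the crown $\{\rho\}$ and one open position.

**Step 2:** If $q=1$ and $|Y|=2$, then halt.

**Step 3:** If some $A_j'$ is a single leaf $x$, then exchange $x$ with $A_j$ in $T$. Otherwise, if some $A_j$ is a single leaf $x$, then exchange $x$ with $A_j'$ in $T'$. In either case add $x$ to the crown, close position $j$, and go to Step 2.

**Step 4:** If neither case applies, take any position $i$. Let $B_1,B_2$ be the two subtrees below the root of $A_i$, and $B_1',B_2'$ those below the root of $A_i'$, numbered as specified in the proof. Add this root to the crown. Replace $i$ by positions $i_1$ and $i_2$, holding $(B_1,B_1')$ and $(B_2,B_2')$, respectively. Go to Step 2.

### B. Correctness

*Proof of Theorem III.1.* We show that $\Gamma$ is always strongly connected and that $|Y|-q\ge1$. Both hold after Step 1.

*Step 3.* By symmetry assume that $A_j'$ is the leaf $x$. Then $q\ge2$, since otherwise $|Y|=q=1$. The arc of $x$ is the only arc entering $j$, so by strong connectivity it is not a loop. Thus $x\in A_i$ for some $i\ne j$, and $x$ and $A_j$ are disjoint subtrees of $T$. If they are siblings, then exchanging them does not change the tree. Otherwise the exchange is an elementary interchange.

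Afterwards both trees have $x$ at position $j$, and the arcs that used to leave $j$ now leave $i$. In $\Gamma$ we have therefore contracted the arc of $x$. This preserves strong connectivity, and $|Y|-q$ is unchanged.

*Step 4.* Say that $B_\alpha$ *feeds* $B_\beta'$ if $\Gamma$ has a nonempty walk from $i$ to $i$, not visiting $i$ in between, whose first arc is a leaf of $B_\alpha$ and whose last arc is a leaf of $B_\beta'$. By strong connectivity, each $B_\alpha$ feeds some $B_\beta'$, and each $B'_\beta$ is fed. A bipartite graph with two nodes on each side and no isolated node has a perfect matching. So we can choose the numbering such that $B_1$ feeds $B_2'$ and $B_2$ feeds $B_1'$.

The new graph then has walks from $i_1$ to $i_2$ and from $i_2$ to $i_1$. Every other position still reaches one of $i_1,i_2$ and is reached from one of them. Hence the new graph is strongly connected.

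Before the step we have $|Y|\ge2q$, and the halting condition fails, so $|Y|-q\ge2$. The step decreases this number by one.

Steps 3 and 4 enlarge the crown, so the algorithm halts. At that moment both trees consist of the crown and the same pair of sibling leaves, and hence are equal. Step 3 has been executed $n-3$ times, since $|Y|$ went from $n-1$ to 2. The mutations applied to $T$, followed by the inverses of those applied to $T'$ in reverse order, transform the original $T$ into the original $T'$. ∎

## IV. Improved Upper Bound

With all mutations available we can do better. The *display graph* of $T$ and $T'$ is their disjoint union with equally labeled leaves identified.

**Lemma IV.1.** *Suppose the display graph has $c$ node-disjoint cycles that together contain $2p$ leaves. Then $T$ can be transformed into $T'$ by at most $p-c$ leaf interchanges followed by at most $n-1-p$ transfers. In particular, $\mu(T,T')\le n-1-c$.*

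*Proof.* A cycle cannot lie within one tree, and it passes from one tree to the other at every leaf it visits. So its leaves can be listed as $x_1,y_1,\dots,x_\ell,y_\ell$ with $\ell\ge1$, where the cycle joins $x_i$ to $y_i$ in $T$, and $y_i$ to $x_{i+1}$ in $T'$. Indices are taken modulo $\ell$.

In $T$, move every label $x_{i+1}$ to the place of $x_i$. This cyclic permutation takes at most $\ell-1$ leaf interchanges, and so all cycles together take at most $p-c$. Now the $p$ pairs $\{y_i,x_{i+1}\}$ are joined by node-disjoint paths in both trees. Apply Lemma II.4(ii). ∎

**Theorem IV.2.** $D(n)\le n-1-\lfloor (n-2)/(2\log n+6)\rfloor$.

*Proof.* Let $k=\lfloor (n-2)/(2\log n+6)\rfloor$. Suppressing the identified leaves turns the display graph into a cubic multigraph with $2n-4$ nodes. By Lemma IV.1 it suffices to find $k$ disjoint cycles in it. This is trivial for $k\le1$. For $k\ge2$ we have $k\log k\le n/2$, so

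$$
4k(\log k+\log\log k+4)\le4k(\log n+3)\le2n-4,
$$

and Lemma II.4(iv) applies. ∎

If interchanges are rationed, then we need cycles that contain few leaves. For $1\le a\le n$ define

$$
g(n,a)=\frac{a\log(2n/a)}{\log n}.
$$

**Lemma IV.3.** *If $25\le a\le n$, then $\mu_a(T,T')\le n-g(n,a)/400$ for all $T,T'\in\mathcal T$.*

*Proof.* Let $L=\lceil24n/a\rceil$, so that $L\le25n/a\le n$. By Lemma II.4(iii), cover the leaves of each tree by at most $2n/L$ disjoint subtrees, called *cells*, with fewer than $2L$ leaves each. Form a bipartite multigraph $H$ on the cells, in which each object is an edge between its cell in $T$ and its cell in $T'$. Then $H$ has $n$ edges, at most $4n/L$ nodes, and all degrees less than $2L$. Put

$$
r=\left\lceil\frac{\log n}{\log(2n/a)}\right\rceil\le\frac{2\log n}{\log(2n/a)}.
$$

A subgraph of $H$ with at least $n/2$ edges has at least $L/8\ge3n/a$ edges per node. Repeatedly deleting nodes of degree at most $3n/a$ therefore leaves a nonempty graph. Its minimum degree exceeds $2n/a+1$. It has a cycle with at most $2r$ nodes, possibly a double edge, since otherwise a breadth-first search of depth $r$ would find more than $(2n/a)^r\ge n$ nodes.

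Starting from $H$, remove the nodes of such cycles as long as at least $n/2$ edges remain. Each removal deletes fewer than $4rL$ edges. We obtain at least

$$
\frac{n}{8rL}\ge\frac{a}{200r}\ge\frac{g(n,a)}{400}
$$

node-disjoint cycles. Joining consecutive leaves inside their common cell turns them into node-disjoint cycles of the display graph. These contain at most $4n/L\le a$ leaves in total, so Lemma IV.1 stays within the budget. ∎

## V. Lower Bound

A tree admits on the order of $n^2$ simple mutations, and $|\mathcal T|=n^n2^{-O(n)}$. Counting mutation sequences therefore gives a lower bound of only about $n/2$. Instead we count the forests that survive a sequence, and show that they can be described on a small set of leaves.

### A. Cuts and Switches

An *$X$-graph* is an acyclic graph of maximum degree at most 3 in which the elements of $X$ label distinct nodes of degree at most 1. An edge is *essential* if it lies on a path between two labeled nodes. The *reduction* $[G]$ of an $X$-graph $G$ is obtained by deleting the inessential edges and the isolated unlabeled nodes, and suppressing the nodes of degree 2.

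The result is a *forest on $X$*: a collection of ternary trees, single edges, and single nodes whose leaf sets partition $X$. Its *rank* is $|X|$ minus its number of components. For $Z\subseteq X$, the restriction $F|Z$ of a forest $F$ is obtained by erasing the labels outside $Z$ and reducing. A tree $T$ *contains* $F$ if $F=[G]$ for some $G$ obtained from $T$ by deleting edges.

**Definition V.1.** A *cut* deletes an edge of a forest and reduces the result. A *switch* replaces two edges $ux,wy$ by $uy,wx$, provided that no cycle, loop, or double edge arises.

A cut lowers the rank by one. A switch preserves all degrees and the number of edges, and hence the rank.

**Lemma V.2.** *Let $G$ be an $X$-graph.*

(i) *Deleting an inessential edge does not change $[G]$. Deleting an essential edge changes $[G]$ by a cut.*

(ii) *A switch of two essential edges changes $[G]$ by a switch or not at all.*

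(iii) *Every cut or switch of $[G]$ arises in this way.*

*Proof.* The essential edges and the labeled nodes form a subdivision of $[G]$. The rest of $G$ consists of trees that each meet this subdivision in at most one node. This gives (i).

After a switch of essential edges the subdivision is still acyclic, and its nodes of degree 1 are still labeled. So all its edges remain essential, and the other edges remain inessential. If the two edges belong to different edges of $[G]$, then those edges are switched. If they belong to the same edge of $[G]$, then the switch at most reverses a stretch of nodes of degree 2. This gives (ii).

For (iii), represent each edge of $[G]$ by any edge of the corresponding path in $G$. ∎

In particular, $T$ contains $F$ if and only if $F$ can be obtained from $T$ by cuts.

**Lemma V.3.** *Let $a,s\ge1$ be integers and $m=\min\{n,6a+2s\}$. Suppose $\mu_a(T,T')<n-s$. Then there are a set $X\subseteq N$ of size $m$, an integer $j\ge0$, and a forest $F$ on $X$ of rank $j+s$, such that $F$ is obtained from $T|X$ by cuts and at most $j$ switches, and $F$ is contained in $T'|X$.*

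*Proof.* Let $T=T_0,T_1,\dots,T_k=T'$ be a mutation sequence with $k\le n-1-s$ and at most $a$ interchanges. We construct forests $F_i$ contained in $T_i$, starting with $F_0=T$. Let $G$ be a spanning subgraph of $T_i$ with $[G]=F_i$ and with all edges essential. Consider the next mutation.

*Case 1:* It is an interchange, and both edges that it removes are in $G$. Apply the same switch to $G$. The result is a subgraph of $T_{i+1}$.

*Case 2:* It is an interchange, and at most one of the edges that it removes is in $G$. Delete that edge from $G$, if there is one. The result is a subgraph of $T_{i+1}$.

*Case 3:* It is a transfer that deletes $ux$ and suppresses $x$. Delete $ux$ from $G$ if it is present, and then delete the inessential edges. Now $x$ has degree 0 or 2. Hence the suppression of $x$ and the subdivision made by the transfer carry this graph to a subgraph of $T_{i+1}$ with the same reduction.

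Let $F_{i+1}$ be the reduction of the resulting graph. By Lemma V.2, each mutation causes one cut, one switch, or no change, and only interchanges cause switches. Let $j\le a$ be the number of switches. The rank of $F_k$ is at least $n-1-(k-j)\ge j+s$. By further cuts we reach a forest $F^*$ of rank exactly $j+s$ that is contained in $T'$.

Put into $X$ all leaves that are not isolated in $F^*$. There are at most $2(j+s)$ of them. For each switch and each of the two edges it removes, add two leaves whose connecting path uses that edge just before the switch. This adds at most $4j$ leaves. Enlarge $X$ arbitrarily to size $m$.

Now restrict every forest in the sequence to $X$. The switched edges remain essential when the other labels are erased. By Lemma V.2, each cut becomes a cut or no change, and each switch becomes a switch or no change. The last forest $F=F^*|X$ has lost only isolated leaves, so its rank is $j+s$. Since $F^*$ arises from $T'$ by cuts, $F$ arises from $T'|X$ by cuts. ∎

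### B. Counting Forests

**Lemma V.4.** *Let $|X|=m\ge4$.*

(i) *At most $36^m m^j/8$ forests can be obtained from a given ternary tree on $X$ by cuts and at most $j$ switches.*

(ii) *Let $F$ be a forest on $X$ of rank $r$. If the leaves of a given shape are labeled by $X$ uniformly at random, then the resulting tree contains $F$ with probability at most $(8e)^m m^{-r}/8$.*

*Proof.* (i) By Lemma V.2(iii), we can carry out the operations on the tree without ever reducing. Regard its $b=2m-3$ edges as a perfect matching $M$ on $2b$ half-edges, each permanently attached to its node. Keep a deleted edge in the matching, but mark it. The final forest is determined by the final matching $M'$ and one of $2^b=4^m/8$ markings.

The union of $M$ and $M'$ consists of alternating cycles, where a common edge counts as a cycle. Let $c(M')$ be their number. Initially it is $b$, and a switch changes it by at most one. So $c(M')\ge b-j$.

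We use the classical identity

$$
\sum_{M'}z^{\,b-c(M')}=\prod_{i=0}^{b-1}(1+2iz),
$$

in which $M'$ ranges over all perfect matchings of the half-edges. To see it, build $M'$ by repeatedly choosing a partner for the first unmatched half-edge. When there are $2i+1$ candidates, exactly one of them closes a cycle.

For $z=1/m$ the factors have mean less than 3, so their product is at most $3^b\le9^m$. Each matching with $c(M')\ge b-j$ contributes at least $m^{-j}$ to the sum. Hence there are at most $9^mm^j$ of them.

(ii) There are $4^m/8$ sets of edges that can be deleted from the shape. For each of them, the number of labelings that produce $F$ is at most the number of automorphisms of $F$ as an unlabeled graph.

A component with $\ell$ leaves has at most $2^\ell$ automorphisms. This is clear for $\ell\le2$. Otherwise, rooting it at its central node or central edge gives the bound $6\cdot2^{\ell-3}$ or $2\cdot2^{\ell-2}$, respectively. So $F$ has at most $(m-r)!\,2^m$ automorphisms. Divide by the number $m!$ of labelings, and use

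$$
\frac{m!}{(m-r)!}\ge(m!)^{r/m}\ge(m/e)^r\ge e^{-m}m^r .
$$

∎

**Theorem V.5.** *Fix $T\in\mathcal T$ and any shape with $n$ leaves, and let $T'$ be a uniformly random labeling of that shape. For integers $a,s\ge1$ and $m=\min\{n,6a+2s\}$,*

$$
\Pr[\mu_a(T,T')<n-s]\le\binom nm2^{10m}m^{-s}. \tag{V.1}
$$

*In particular,*

$$
\Pr[\mu(T,T')<n-s]\le2^{10n}n^{-s}. \tag{V.2}
$$

*Proof.* Take a union bound over the $X$, $j$, and $F$ of Lemma V.3. There are at most $m$ values of $j$, since ranks are less than $m$. Conditional on the set of positions that receive the labels in $X$, the tree $T'|X$ is a uniformly random labeling of a fixed shape. By Lemma V.4 the probability is at most

$$
\binom nm\sum_j\frac{36^mm^j}{8}\cdot\frac{(8e)^mm^{-j-s}}{8}
\le\binom nm\frac m{64}(288e)^m m^{-s}.
$$

Since $m/64\le1.3^m$ and $1.3\cdot288e<1024$, this gives (V.1). For (V.2) take $a=n$. ∎

Take $s=\lceil11n/\log n\rceil$ in (V.2) and average over the shapes. Together with Theorem IV.2, this shows that all but a fraction $2^{-n}$ of the trees are at distance $n-\Theta(n/\log n)$ from any given tree. The radius and the diameter therefore have this form too.

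### C. Interchanges versus Transfers

**Theorem V.6.** *As $n\to\infty$, uniformly in $T\in\mathcal T$ and $1\le a\le n$,*

$$
\max_{T'}\mu_a(T,T')=n-\Theta\!\left(\sqrt n+\frac{a\log(2n/a)}{\log n}\right).
$$

*For independent uniformly random $T,T'$,*

$$
\mathbf E\,\mu_a(T,T')=n-\Theta\!\left(n^{2/3}+\frac{a\log(2n/a)}{\log n}\right).
$$

*Proof.* Write $g=g(n,a)$. The upper bounds on the distances follow from $\mu_a\le\mu_0$, Lemma II.4(i), and Lemma IV.3. For $a<25$ we have $g=O(1)$, and Lemma IV.3 is not needed.

For the lower bounds put $s=\lceil200g\rceil$ and $\lambda=\log(2n/a)\ge1$.

*Case 1:* $a<\sqrt n$ or $a<s$. Then $a=O(\sqrt n+g)$, and both bounds follow from (II.2) and Lemma II.4(i).

*Case 2:* $a\ge\sqrt n$ and $a\ge s$. Then $a\le m\le8a$ in (V.1). Hence

$$
\log\binom nm\le8a\log(en/a)\le12a\lambda,\qquad s\log m\ge100a\lambda .
$$

The logarithm of the right side of (V.1) is at most $12a\lambda+80a-100a\lambda\le-8\sqrt n$. Averaging over shapes, a uniformly random $T'$ satisfies $\mu_a(T,T')\ge n-s$ with probability at least $1-2^{-8\sqrt n}$. This gives both bounds. ∎

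## VI. Hard Distance Matrices

A large diameter does not by itself force long trials, since there could always be a path of small improvements. Moreover, a distance matrix has only $\binom n2$ entries with which to rank all of $\mathcal T$. We show that these suffice to leave a tree with a single, distant improvement. A *caterpillar* is a tree whose internal nodes form a path.

**Lemma VI.1.** *Let $n\ge6$ and $h=\lfloor(n-4)/2\rfloor$. There are a caterpillar $T_0$ and a family $\mathcal F$ of $h!\,(h-1)!$ other caterpillars with the following property. For every $T_1\in\mathcal F$ there is a Euclidean distance matrix whose costs (II.1) satisfy*

$$
C_{T_1}<C_{T_0}<C_T\qquad\text{for all }T\in\mathcal T\setminus\{T_0,T_1\}.
$$

*Proof.* Let $w_{xy}(T)$ be the number of embedded topologies that have $\{x,y\}$ as one of their two pairs. Then

$$
C_T=\sum_{\{x,y\}}d(x,y)\,w_{xy}(T).
$$

If the branches hanging off the path from $x$ to $y$ have $b_1,b_2,\dots$ leaves, then $w_{xy}(T)=\sum_i\binom{b_i}2$.

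Call a function on $\mathcal T$ *admissible* if it is a real linear combination of the $w_{xy}$. Constants are admissible, because $\sum w_{xy}=2\binom n4$. We construct four admissible functions that narrow $\mathcal T$ down in stages.

*Stage 1: caterpillars.* Name the objects $u,v,1,\dots,k$, where $k=n-2$. Let $\Phi_1=w_{uv}$. This function is nonnegative. It vanishes exactly on the set $\mathcal P$ of trees in which every branch off the path from $u$ to $v$ is a single leaf.

These trees correspond bijectively to the permutations $\pi$ of $\{1,\dots,k\}$, where $\pi(x)$ is the position of $x$ counted from $u$. On $\mathcal P$ we have

$$
w_{xv}=\binom{\pi(x)}2,\qquad w_{ux}=\binom{k+1-\pi(x)}2,
$$

and $w_{xy}=w_{xv}+w_{uy}$ whenever $\pi(x)<\pi(y)$. Consequently,

$$
\begin{aligned}
k\,\pi(x)&=w_{xv}-w_{ux}+\tbinom{k+1}2,\\
\pi(x)^2&=2w_{xv}+\pi(x),\\
k\,|\pi(x)-\pi(y)|&=w_{xv}+w_{ux}+w_{yv}+w_{uy}-2w_{xy}.
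\end{aligned}
$$

So each of $\pi(x)$, $\pi(x)^2$, and $|\pi(x)-\pi(y)|$ agrees on $\mathcal P$ with an admissible function.

*Stage 2: pins.* Call $1,\dots,h$ *left* and $k-h+1,\dots,k$ *right*. The two or three remaining numbers, which include $h+1$ and $h+2$, are *pins*. Choose an admissible $\Phi_2$ that agrees on $\mathcal P$ with

$$
\sum_{p\text{ a pin}}(\pi(p)-p)^2 .
$$

Within $\mathcal P$ it is nonnegative, and it vanishes exactly on the set $\mathcal P'$ of permutations that fix the pins.

Let $T_0$ be the identity permutation. Let $\mathcal F$ consist of the permutations that fix the pins and move the other numbers in a single cycle of length $2h$, alternating between left and right. There are $h!\,(h-1)!$ of them. Fix $T_1\in\mathcal F$, with permutation $\gamma$.

*Stage 3: two trees.* Consider an object $x\in\{1,\dots,k\}$ that is not a pin, and write $t=\pi(x)$. On $\mathcal P'$ the position $t$ is either left or right. Let $\chi=1$ if it is right and $\chi=0$ if it is left. Then

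$$
\begin{aligned}
2\chi&=1+|t-\pi(h+1)|-|t-\pi(h+2)|,\\
2(t-h-1)\chi&=|t-\pi(h+1)|+t-h-1.
\end{aligned}
$$

Thus $\chi$ and $t\chi$ agree on $\mathcal P'$ with admissible functions.

Write $\{x,\gamma(x)\}=\{l,r\}$ with $l$ left and $r$ right, and put

$$
f_x=(t-l)^2+\chi\cdot\big((t-r)^2-(t-l)^2\big).
$$

The factor multiplying $\chi$ is affine in $t$. Hence there is an admissible $\Phi_3$ that agrees on $\mathcal P'$ with the sum of all the $f_x$.

Now $f_x=(t-l)^2$ at left positions and $f_x=(t-r)^2$ at right positions. So within $\mathcal P'$ the function $\Phi_3$ is nonnegative, and it vanishes exactly when $\pi(x)\in\{x,\gamma(x)\}$ for every $x$.

Only two permutations satisfy this condition, by the usual adjacency argument for the assignment polytope [4]. If some $x$ moves to position $\gamma(x)\ne x$, then the object $\gamma(x)$ is displaced and must move to $\gamma^2(x)$, and so on around the whole cycle. Hence the zeros of $\Phi_3$ in $\mathcal P'$ are $T_0$ and $T_1$.

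*Stage 4: breaking the tie.* Choose an admissible $\Phi_4$ that agrees with $-\pi(1)$ on $\mathcal P$. Then $\Phi_4(T_1)<\Phi_4(T_0)$.

The vector $(\Phi_1,\Phi_2,\Phi_3)$ is zero at $T_0$ and $T_1$. At every other tree it is nonzero, and its first nonzero entry is positive. Since $\mathcal T$ is finite, for small enough $\epsilon>0$ the function

$$
\Phi=\Phi_1+\epsilon\Phi_2+\epsilon^2\Phi_3+\epsilon^3\Phi_4
$$

satisfies $\Phi(T_1)<\Phi(T_0)<\Phi(T)$ for all other $T$.

Write $\Phi=\sum c_{xy}w_{xy}$, and set $d(x,y)=1+\delta c_{xy}$ for distinct objects $x,y$, where $\delta>0$. Then $C_T=2\binom n4+\delta\Phi(T)$, so the trees are ranked as required.

For $\delta=0$ the distances are those of a regular simplex, whose Gram matrix relative to one vertex is positive definite. That matrix depends continuously on $d$. It therefore stays positive definite for small $\delta>0$, and then $d$ is realized by $n$ points in $\mathbb R^{n-1}$. ∎

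**Theorem VI.2.** *For all $n\ge4$,*

$$
n-\left\lceil\frac{12n}{\log n}\right\rceil\le K_{\rm euc}(n)\le K(n)\le D(n)\le n-1-\left\lfloor\frac{n-2}{2\log n+6}\right\rfloor .
$$

*Proof.* By Theorem IV.2 only the first inequality remains. It is trivial for $n\le4096$, so assume $n>4096$. Take $T_0$ and $\mathcal F$ from Lemma VI.1, and let $T'$ be a uniformly random labeling of the caterpillar shape. Since $n\le2h+5$,

$$
n!\le n^5(2h)!\le n^5\,4^h(h!)^2\le n^6\,2^n\,h!\,(h-1)!.
$$

Hence $\Pr[T'\in\mathcal F]\ge n^{-6}2^{-n}>2^{-2n}$. On the other hand, for $s=\lceil12n/\log n\rceil$, inequality (V.2) gives $\Pr[\mu(T_0,T')<n-s]\le2^{-2n}$.

So some $T_1\in\mathcal F$ has $\mu(T_0,T_1)\ge n-s$. For the corresponding Euclidean distance matrix, $T_1$ is the only tree that is better than $T_0$. ∎

**Remark VI.3.** Suppose candidates are drawn by any rule that does not inspect the costs, such as the fat-tailed rule of [8]. Then some $T_1\in\mathcal F$ is proposed from $T_0$ with probability at most $1/|\mathcal F|$. On the corresponding data, leaving $T_0$ takes at least $h!\,(h-1)!=n^n2^{-O(n)}$ trials in expectation. These are worst-case statements. They do not say that a run from a random start is likely to visit $T_0$, and in our construction $T_0$ is only slightly worse than the optimum.

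## VII. Conclusion

The quartet tree heuristic is free of false optima exactly when its trials may be as long as a threshold of the form $n-\Theta(n/\log n)$. This remains true for Euclidean data. The trial length $n$ chosen in [8] is thus correct to first order, and no smaller constant multiple of $n$ gives the same guarantee.

Interchanges and transfers together save on the order of $n/\log n$ mutations between the most distant trees, where transfers alone save on the order of $\sqrt n$. Leaf interchanges already account for this gain, and Theorem V.6 gives the saving for every intermediate budget.

With elementary interchanges alone, the diameter lies between $n-O(n/\log n)$ and $n-3$. The other mutations therefore shorten the worst case by only a vanishing fraction. We have not determined the second-order term for this restricted set, nor the constant in front of $n/\log n$ for the full set.
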